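# Unique Equilibria for Strategic Arrivals to Priority Queues at Arbitrary Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the airplane boarding game of Talak, Manjunath and Proutiere, in which a continuum of customers choose a priced priority queue and how early to join it. Their uniqueness theorem is for one-dimensional types, a cost linear in rank, and widely spaced prices that leave no queue empty. We prove that an equilibrium exists, and that the arrival profile of every queue is unique, for all prices and type distributions, with balking allowed. Each type may value each rank in each queue in its own way. We require these costs to be continuously differentiable, uniformly increasing and uniformly Lipschitz in the rank, and the waiting costs to be bounded multiples of a common function. Uniqueness can fail without differentiability or without proportional waiting costs.

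We then return to the original linear model and give conditions for the equilibrium to divide the types into intervals. In that model, if the weight on money is bounded away from zero, $L$ queues earn at least a fraction $1-1/L-O(1/L^2)$ of the revenue from a continuum of service grades. The term $1/L$ cannot be improved.

## 1 Introduction

Suppose that a flight without assigned seats opens for boarding at time $0$. Passengers gather beforehand in $L$ first-come first-served queues, which are called in order of priority. A passenger can improve her place by coming earlier or by paying for a higher queue, and the value of either move depends on what the others do. Before the airline can compare price lists, it needs to know that each list leads to one outcome.

Talak, Manjunath and Proutiere [1] introduced this *airplane boarding game*. In their model a customer of type $v\in[A,B]$ who waits for time $t$ in queue $l$, and has a fraction $r$ of the $N$ customers ahead of her, incurs the cost
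$$Nr+m_vP_l+n_vg(t).$$
Here $P_l$ is the price, $n_v$ increases in $v$, $m_v$ decreases in $v$, and $v$ has a continuous distribution $\mathcal G$. Put
$$y(v)=\frac{n_v'}{-m_v'}\int_v^B\frac{d\mathcal G(x)}{n_x}.$$
Their main theorem [1, Theorem 2] states that the Nash equilibrium (NE) is unique and assigns an interval of types to each queue. It has three assumptions.

- **(A1)** The function $y$ is bounded and $1/n$ is integrable.
- **(A2)** Consecutive prices differ by more than $N\max\{\sup y,\,2/m_A\}$.
- **(A3)** Every queue is occupied, and each price gap is below a bound that depends on the equilibrium queue sizes.

These assumptions exclude small price gaps and populations with a common value of money. The model also excludes passengers who differ in several unrelated respects, or who disagree about which places in the line matter. We show that the equilibrium arrival profiles are unique in all these cases, although the interval structure can be lost.

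### 1.1 Preview of the Results

1. Section 3 contains the main result, Theorem 1. We replace $Nr+m_vP_l$ by a general cost $h_v(l,r)$ that is continuously differentiable, uniformly increasing and uniformly Lipschitz in $r$. The weights $n_v$ need only be positive and bounded, and $g$ continuous, strictly increasing and unbounded. For every type distribution, an NE exists and all NE have the same arrival profiles. There is no condition on prices. Customers may also balk, an extension proposed in [1]. Theorem 2 shows that differentiability in $r$ and the product form of the waiting cost cannot be dropped.

2. Section 4 treats the model of [1], where the entire equilibrium is unique at all prices. For smooth weights we give a sufficient condition and a necessary condition for the interval structure. The two coincide when $m$ is affine in $n$.

3. Section 5 concerns revenue in the same model, with $m_B>0$. Numerical examples in [1] suggest that two or three queues are almost as good as many. We show that the worst-case fraction of the continuum revenue earned by $L$ queues is $1-1/L+O(1/L^2)$.

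The proofs are in the appendices.

## 2 Related Work

Strategic timing of arrivals is surveyed by Haviv and Ravner [2]. Ravner [3] studies a single queue with a penalty on the order of arrival. In the bottleneck model, Akamatsu et al. [4] use optimal transport to treat heterogeneous users, and Bar-Gera, Boyles and Ravner [5] prove uniqueness for a one-parameter population. In these models the customers do not buy a priority class.

When priority is for sale, uniqueness is not automatic. Hassin and Haviv [6] find multiple equilibria in a queue with two priority levels. Li, Skopalik and Uetz [7] study routing with priority lanes and linear latencies. The latencies are unique there, but the split between the lanes need not be.

The closest work is [1]. Its proof shows that, in a given equilibrium, the cost curves of adjacent queues cross once. Those curves depend on the equilibrium, so uniqueness also calls for a comparison of two equilibria. We make this comparison directly and do not rely on the theorem of [1].

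A single queue is a large contest, and hence an assignment market in which ranks are goods and waiting costs are prices [8]. For one queue without balking, our uniqueness statement is essentially the known uniqueness of Kantorovich potentials for differentiable costs on a connected support; see [9] and its references. We borrow the derivative argument behind that fact. We also use a counting argument in the spirit of the decomposition lemma of Demange and Gale [10]. The new difficulty is that the queue sizes are endogenous. Two equilibria may offer different sets of (queue, rank) pairs, so they need not solve the same transport problem. Bayraktar and Zhang [11] obtain uniqueness in a rank-based mean field game from Lasry–Lions monotonicity, which holds for a common reward convex in rank. Our rank costs need not be common, convex or concave.

For priority service without competition inside a class, Wilson [12] shows that the efficiency loss from $L$ classes is of order $1/L^2$. Section 5 addresses the corresponding question for revenue in the boarding game.

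## 3 General Costs: Existence and Uniqueness

The queues are indexed by $l\in\{0,\dots,L-1\}$, and a higher index boards earlier. Types lie in a Polish space $\mathcal V$ and have a Borel law $\mathcal G$, which may have atoms. A customer either balks, or chooses a queue $l$ and a waiting time $t\ge0$. A *profile* is a joint law of type and action with type marginal $\mathcal G$.

Given a profile, let $F_l(t)$ be the mass of customers who wait at least $t$ in queue $l$. Put
$$S_l=\sum_{j\ge l}F_j(0),\qquad S_L=0,\qquad Q_l(t)=S_{l+1}+F_l(t).$$
Thus $Q_l(t)$ is the rank obtained by the action $(l,t)$. For type $v$, balking costs $b_v$ and joining costs
$$c_v(l,t)=h_v\big(l,Q_l(t)\big)+n_v\,g_l(t).\tag{1}$$
Prices are included in $h_v(l,\cdot)$. Balking is ruled out by taking $b_v>h_v(0,1)$.

**Definition 1.** A profile is an NE if almost every customer's action minimizes her cost.

We take $h_v(l,r)$, $n_v$ and $b_v$ to be continuous in $(v,r)$. This is no restriction, since a customer's cost data can serve as her type. Our assumptions are as follows.

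- **(H1)** Each $g_l$ is continuous, strictly increasing and unbounded, with $g_l(0)=0$.
- **(H2)** $0<n_v\le\bar n$ for some constant $\bar n$.
- **(H3)** Each $h_v(l,\cdot)$ is continuously differentiable on $[0,1]$. There are a constant $K$ and a nondecreasing function $\omega:(0,1]\to(0,\infty)$ such that, for all $v$, $l$ and $r<r'$,
$$\omega(r'-r)\le h_v(l,r')-h_v(l,r)\le K(r'-r).$$

The cost $h_v(l,r)=Nr+m_vP_l$ satisfies (H3) for every $m$ and every price vector.

We first describe an NE in terms of ranks. It is convenient to call balking "queue $-1$" and to set $S_{-1}=1$. The intervals $I_l=(S_{l+1},S_l]$, $-1\le l\le L-1$, partition $(0,1]$, and some of them may be empty. A customer who joins has rank $\rho=Q_l(t)$. A customer who balks is given an independent uniform rank $\rho\in I_{-1}$. Define $W=0$ on $I_{-1}$ and
$$W(r)=\min\{g_l(t):Q_l(t)\le r\},\qquad r\in I_l,\ l\ge0.$$

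**Lemma 1.** *Assume (H1)–(H3). In any NE the following hold for $l\ge0$.*

*(a) $F_l$ is continuous, so $W$ is well defined. On a nonempty $I_l$, the function $W$ is nonincreasing, and it vanishes only at $S_l$.*

*(b) The rank $\rho$ of a random customer is uniform on $(0,1]$. Almost every customer in queue $l$ has $\rho\in I_l$ and $g_l(t)=W(\rho)$.*

*(c) For each $r_0\in(S_{l+1},S_l)$ there is $M<\infty$ such that almost every customer with $\rho\in(r_0,S_l]$ has $1/n_v\le M$, and $W$ is $KM$-Lipschitz on $(r_0,S_l]$.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *Assume (H1)–(H3).*

*(a) An NE exists.*

*(b) All NE have the same arrival profiles $F_0,\dots,F_{L-1}$. In particular, they have the same queue sizes, the same balking mass and the same cost for every type.*

*(c) If $v\mapsto\partial_rh_v(l,r)/n_v$ is injective for each $l$ and $r$, then the NE itself is unique.*

*(d) If prices enter $h_v(l,r)$ through a term $m_vP_l$ with $m$ continuous, then each $F_l$ depends continuously on the prices, in the uniform norm.*

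*Proof.* The main point is (b). We compare two NE in four steps.

1. If a rank belongs to a higher queue in one NE than in the other, then its holder in the former is worse off there than in the latter, by a fixed margin $\delta>0$.
2. We truncate the difference of the two functions $W$ at $\pm\delta$. Revealed preference bounds each customer's truncated change in cost between the values of this function at her two ranks. Both ranks are uniform, so the bounds are equalities.
3. Differentiability then makes the two functions $W$ agree along any queue whose rear end is at the same rank in both NE.
4. The front end of that queue is then also at the same rank, and we move on to the next queue.

Appendix B gives the details and proves (c). Appendix C proves (a) and (d). ∎

**Remark 1.** Unboundedness of $g_l$ is needed only for existence and continuity. If $g_l$ is bounded, an NE remains an NE when waiting costs at or above the bound are made available, since these actions cost at least $\lim_{t\to\infty}c_v(l,t)$. So (b) and (c) still hold.

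### 3.1 Extensions and Limitations

Theorem 1 also applies to a finite population. Let $N\ge2$ customers have independent private types with law $\mathcal G$. Suppose that boarding from queue $l$ after $j$ others costs $H_v(l,j)$, where the increments in $j$ lie between two positive constants, and that ties are broken at random.

A symmetric equilibrium has no atom at an action $(l,t)$, because arriving slightly earlier would win a tie of positive probability. In a symmetric profile without such atoms, the expected cost is (1) with
$$h_v(l,r)=\mathbb E\,H_v\big(l,\mathrm{Bin}(N-1,r)\big).$$
This is a polynomial in $r$ whose derivative is $N-1$ times an average of increments, so (H3) holds. Hence, under (H1) and (H2), a symmetric Bayes–Nash equilibrium exists and its arrival profiles are unique.

One might also let the weight $n_v$ depend on the queue, for example because some passengers value a lounge more than others do. The next theorem shows that every such departure from the product form allows multiple equilibria.

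**Theorem 2.** *(a) Fix $\alpha,\beta\in(0,\infty)^L$. Consider the games satisfying (H3) in which each customer's waiting cost is either $\alpha_lt$ or $\beta_lt$. All these games have unique equilibrium arrival profiles if and only if $\alpha$ and $\beta$ are proportional. The counterexamples have $h_v(l,r)$ affine in $r$.*

*(b) Theorem 1(b) is false, already for $L=1$, if differentiability is removed from (H3).*

*Proof.* See Appendix D. ∎

## 4 Linear Costs: When Types Sort into Intervals

In this section and the next we use the model of [1]. The type space is $(A,B]$, and the distribution function $\mathcal G$ is continuous and strictly increasing. The weight $n$ is continuous, positive and strictly increasing. The weight $m$ is continuous, nonnegative and nonincreasing. We take $h_v(l,r)=Nr+m_vP_l$, a common $g$ satisfying (H1), and no balking. The prices satisfy $P_0=0$ and $\Delta_l=P_l-P_{l-1}\ge0$.

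Since $N/n_v$ is injective, Theorem 1 gives exactly one NE for every price vector. To describe it, let $\mu_l$ be the measure of the types who choose queue $l$, and put
$$w_l(v)=N\int_v^B\frac{d\mu_l(x)}{n_x},\qquad c_l(v)=m_vP_l+NS_{l+1}+N\int\min\Big\{1,\frac{n_v}{n_x}\Big\}\,d\mu_l(x).\tag{2}$$
The formula for $w_l$ is the single-queue solution of [1, Theorem 1], applied inside queue $l$.

**Lemma 2.** *A profile is the NE if and only if almost every customer chooses a queue $l$ that minimizes $c_l(v)$ and waits $g^{-1}(w_l(v))$.*

*Proof.* See Appendix E. ∎

The *interval profile* with thresholds $A=v_0\le\dots\le v_L=B$ sends the types in $(v_l,v_{l+1}]$ to queue $l$, with the waiting times of Lemma 2.

**Theorem 3.** *Suppose also that $n$ and $m$ are continuously differentiable on $(A,B)$, with $m'<0$. Put $\sigma(v)=n_v'/(-m_v')$.*

*(a) If $\Delta_l>Ny(v)$ for all $l\ge1$ and all $v$, then the NE is an interval profile, possibly with empty queues.*

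*(b) Let $v_0<\dots<v_L$, and compute $w_l$ from the corresponding interval profile. This profile is the NE if, for $1\le l\le L-1$,*
$$m_{v_l}\Delta_l=N\Big[\mathcal G(v_{l+1})-\mathcal G(v_{l-1})-n_{v_l}\int_{v_l}^{v_{l+1}}\frac{d\mathcal G(x)}{n_x}\Big]\tag{3}$$
*and $\Delta_l\ge\sup_v\sigma(v)w_l(v)$. It is the NE only if (3) holds and $\Delta_l\ge\sigma(v_l)w_l(v_l)$ for these $l$. When $\sigma$ is constant, the two conditions are the same.*

*Proof.* See Appendix E. ∎

Equation (3) is the threshold equation of [1]. Part (a) recovers the interval structure from only the first of the two bounds in (A2), and (A3) is needed only to keep the queues occupied. The bound in (b) involves only the types in queue $l$, so it can also hold for small price gaps.

### 4.1 Discussion

Some restriction on the prices is needed for the interval structure, as two examples show.

First let $m\equiv1$ and $P_l=Nl/L$, with $L\ge2$. If $\mu_l=\mathcal G/L$ for all $l$, then $c_l(v)$ in (2) does not depend on $l$. So in the unique NE every type picks a queue uniformly at random. There is no equilibrium in which the queue is a function of the type.

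Next let $L=2$, and take any population as in Theorem 3 with $m$ bounded and $m_B>0$. For all small $P_1>0$ the NE is not an interval profile. Indeed, if one queue were empty, the types near $B$ would move to it. If both are occupied, the bracket in (3) equals
$$\mathcal G(v_1)+\int_{v_1}^B\Big(1-\frac{n_{v_1}}{n_x}\Big)d\mathcal G(x).$$
This is bounded away from zero, whereas the left side of (3) tends to zero with $P_1$.

## 5 Revenue Maximization

Assume now that $m_B>0$, and write $m(u)$ for the weight on money at the quantile $u=\mathcal G(v)$. By Theorem 1 the revenue per customer, $R=\sum_lP_lF_l(0)$, is a well-defined function of the prices. Let $R_L$ be its supremum over strictly increasing prices for $L\ge2$ queues.

Our benchmark is the continuum of service grades in [1, Section 3.2]. There the customer at quantile $u$ pays $N\int_0^u dx/m(x)$, so the revenue is
$$R^c=N\int_0^1\frac{1-u}{m(u)}\,du.$$

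**Theorem 4.** *(a) For any $0=u_0<u_1<\dots<u_L=1$ there are strictly increasing prices whose NE has $S_l=1-u_l$ for all $l\ge0$. At such prices,*
$$R\ge N\sum_{l=1}^{L-1}\frac{(u_l-u_{l-1})(1-u_l)}{m(u_l)}.\tag{4}$$

*(b) For every population as above,*
$$R_L\ge\Big(1-\frac1{L-1}+\frac1{3(L-1)^2}\Big)R^c.$$

*(c) For every $\varepsilon>0$ there is such a population with $R_L\le(1-1/L+\varepsilon)R^c$ for all $L\ge2$.*

*Proof.* See Appendix F. ∎

The worst-case ratio $R_L/R^c$ therefore lies in $[1/3,1/2]$ for two queues and in $[7/12,2/3]$ for three. The near-optimality of few queues seen in the examples of [1] does not hold for every population.

The benchmark $R^c$ is not an upper bound on $R_L$. If $1/m(u)$ is close to the indicator of $[1/2,1]$, then $R^c$ is close to $N/8$, while (4) with $L=2$ gives nearly $N/4$.

## 6 Concluding Discussion

Under (H1)–(H3), competition for places inside each queue determines the size of every queue, whatever the prices. The sorting of types into intervals is a separate property, and it does depend on the prices.

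Two questions remain. Our uniqueness proof uses the upper bound on $n_v$, and we do not know whether it can be removed. We also do not know the worst-case rate at which $R_L$ approaches $\sup_{L'}R_{L'}$.

## Appendix A. Proof of Lemma 1

In Appendices A–C we measure time in queue $l$ by $g_l(t)$, so that $g_l(t)=t$.

We begin with an estimate that holds in any equilibrium, even if the available waiting times are restricted. If $t<t'$, the time $t'$ is available, and $x=F_l(t)-F_l(t')>0$, then
$$\omega(x/2)\le\bar n\,(t'-t).\tag{5}$$
To see this, consider the customers who choose $(l,s)$ with $s\in[t,t')$. They have mass $x$, and those with $F_l(s)-F_l(t')<x/2$ have mass at most $x/2$. Each of the others would save at least $\omega(x/2)$ by moving to $t'$, at an extra cost of at most $\bar n(t'-t)$. This proves (5).

**(a)** Letting $t'\downarrow t$ in (5) rules out an atom at $(l,t)$. So $Q_l$ is continuous and nonincreasing, with $Q_l(0)=S_l$ and limit $S_{l+1}$. Hence $W$ is well defined and nonincreasing on $I_l$, and $Q_l(W(r))=r$. In particular $W(r)=0$ exactly when $r=S_l$.

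**(b)** Since $F_l$ is continuous, the rank of a customer in queue $l$ is uniform on $I_l$. Also $W(\rho)\le t$, and waiting $W(\rho)$ gives the same rank. Optimality forces $t=W(\rho)$.

For later use, put $k_v(l,r)=h_v(l,r)/n_v$ and $k_v(-1,r)=b_v/n_v$. Let $U(v)$ be the least cost available to type $v$, divided by $n_v$. For all $v$ and all $l\ge-1$,
$$U(v)\le k_v(l,r)+W(r)\quad(r\in I_l),\tag{6}$$
with equality almost surely at the customer's own queue and rank. Moreover, even if $I_l$ is empty,
$$U(v)\le k_v(l,S_l).\tag{7}$$

**(c)** Fix $r_1\in(S_{l+1},r_0)$. A customer with $\rho\in(r_0,S_l]$ does not prefer the rank $r_1$. So $\omega(r_0-r_1)/n_v\le W(r_1)$, and we take $M=W(r_1)/\omega(r_0-r_1)$.

For such a customer and any $r'\in(\rho,S_l]$, (6) gives $W(\rho)-W(r')\le KM(r'-\rho)$. These ranks $\rho$ are dense in $(r_0,S_l]$. Given $r_0<r<r'\le S_l$, let $\rho\uparrow r$ and use $W(r)\le W(\rho)$. This gives $0\le W(r)-W(r')\le KM(r'-r)$. ∎

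## Appendix B. Proof of Theorem 1(b) and (c)

Take two NE, and mark the objects of the second with a tilde. Draw one type $v$ from $\mathcal G$. Given $v$, draw its rank $\rho$ in the first NE and its rank $\tilde\rho$ in the second. Put $Z=U(v)-\tilde U(v)$.

Let $\lambda(r)$ be the index $l$ with $r\in I_l$, and define $\tilde\lambda$ likewise. Split $(0,1]$ into
$$E^0=\{\lambda=\tilde\lambda\},\qquad E^+=\{\lambda>\tilde\lambda\},\qquad E^-=\{\lambda<\tilde\lambda\}.$$
On $E^0$ put $D=W-\tilde W$.

**Step 1.** *There is $\delta>0$ such that, almost surely,*
$$\rho\in E^+\Rightarrow Z\ge\delta,\qquad\tilde\rho\in E^-\Rightarrow Z\le-\delta.\tag{8}$$

Suppose that $E^+\cap I_l$ is nonempty. Then $l\ge0$, and this set is the interval $(\max\{S_{l+1},\tilde S_l\},S_l]$. Fix $x$ in its interior. For $\rho$ in the interval, use the equality in (6) for the first NE and (7) for the second:
$$Z\ge k_v(l,\rho)-k_v(l,\tilde S_l)+W(\rho)\ge\frac{\omega(\rho-\tilde S_l)}{\bar n}+W(\rho).$$
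Both terms are nonnegative. If $\rho\ge x$, the first is at least $\omega(x-\tilde S_l)/\bar n>0$. If $\rho\le x$, the second is at least $W(x)>0$. There are finitely many $l$, so the first implication follows. The second is symmetric.

**Step 2.** Write $[z]$ for the point of $[-\delta,\delta]$ nearest to $z$. Define $\psi=[D]$ on $E^0$, $\psi=\delta$ on $E^+$, and $\psi=-\delta$ on $E^-$. *Almost surely,*
$$\psi(\rho)=[Z]=\psi(\tilde\rho).\tag{9}$$

If $\rho\in E^0$, the customer could take the same queue and rank in the second NE, so (6) gives $Z\ge D(\rho)$. If $\rho\in E^+$, then $[Z]=\delta$ by (8). If $\rho\in E^-$, then $\psi(\rho)=-\delta$. In every case $\psi(\rho)\le[Z]$.

Exchanging the two NE gives $[Z]\le\psi(\tilde\rho)$. The function $\psi$ is bounded and both ranks are uniform, so $\mathbb E\,\psi(\rho)=\mathbb E\,\psi(\tilde\rho)$. Both inequalities are therefore equalities almost surely.

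We now argue by induction on $l=-1,0,\dots,L-1$. Assume that $S_l=\tilde S_l$, as is the case for $l=-1$. By symmetry we may assume that $S_{l+1}\ge\tilde S_{l+1}$. Then $I_l\subset\tilde I_l$ and $I_l\subset E^0$.

**Step 3.** *$W=\tilde W$ on $I_l$.*

This is clear if $l=-1$ or if $I_l$ is empty. Otherwise, by Lemma 1, $D$ is locally Lipschitz on $I_l$ and $D(S_l)=0$. Let $O=\{r\in I_l:|D(r)|<\delta\}$, which is relatively open in $I_l$.

On the event $\rho\in O$, (9) gives $Z=D(\rho)$, that is,
$$\tilde U(v)=k_v(l,\rho)+\tilde W(\rho).$$
So $\rho$ minimizes both $k_v(l,\cdot)+W$ and $k_v(l,\cdot)+\tilde W$ on $I_l$. Almost surely $\rho$ is an interior point at which $W$ and $\tilde W$ are differentiable. At such a point
$$W'(\rho)=-\partial_rk_v(l,\rho)=\tilde W'(\rho).$$
As $\rho$ is uniform, $D'=0$ almost everywhere on $O$. Thus $D$ is locally constant on $O$. The set $\{D=0\}$ is then nonempty, open and closed in $I_l$, so it equals $I_l$.

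**Step 4.** *$S_{l+1}=\tilde S_{l+1}$.*

Suppose that $s:=S_{l+1}>\tilde S_{l+1}$. Then $s\in\tilde I_l$, and for every $v$,
$$U(v)\le k_v(l,s)+\tilde W(s).\tag{10}$$
If $I_l$ is empty, this is (7), because $s=\tilde S_l$. Otherwise let $r\downarrow s$ in (6), and use $W(r)=\tilde W(r)\le\tilde W(s)$.

For small $\eta>0$, the interval $(s-\eta,s)$ lies in $\tilde I_l\cap E^+$. The event $\tilde\rho\in(s-\eta,s)$ has probability $\eta$, and on it (9) gives $Z\ge\delta$. On the same event, (10) and the monotonicity of $\tilde W$ give
$$Z\le k_v(l,s)-k_v(l,\tilde\rho)+\tilde W(s)-\tilde W(\tilde\rho)\le k_v(l,s)-k_v(l,\tilde\rho).$$
The last expression is $0$ if $l=-1$. If $l\ge0$, it is at most $KM\eta$, where $M$ comes from Lemma 1(c) for the second NE and a fixed $r_0\in(\tilde S_{l+1},s)$. For small $\eta$ this contradicts $Z\ge\delta$.

The induction shows that the two NE have the same intervals $I_l$ and the same $W$. By Lemma 1(b), these determine each $F_l$, and hence all costs. This proves (b).

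For (c), couple the two NE so that they share the rank $\rho$, and call the two types $v$ and $\tilde v$. On the event $\rho\le S_0$ the two customers take the same action $(l,W(\rho))$, and almost surely
$$\partial_rk_v(l,\rho)=-W'(\rho)=\partial_rk_{\tilde v}(l,\rho).$$
Injectivity gives $v=\tilde v$. So the two profiles agree on the customers who join. The remaining part of $\mathcal G$ balks in both. ∎

## Appendix C. Proof of Theorem 1(a) and (d)

We use Schmeidler's theorem [13] in the following form. A game with player set $[0,1]$ and finitely many actions has an equilibrium if the costs are measurable in the player and continuous in the distribution of actions.

Write $\mathcal G$ as the image of Lebesgue measure under a Borel map. The theorem then gives an equilibrium $\pi^i$ of the game whose waiting times are restricted to $Y_i=\{j/i:0\le j\le i^2\}$. For (d), take instead $Y_i=[0,\infty)$, and let $\pi^i$ be an NE for prices $P^i\to P$. In both cases we show that a subsequence converges to an NE of the unrestricted limit game, with uniform convergence of the arrival profiles.

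A customer can always switch to time $0$ in her own queue, so $t\le K/n_v$ almost surely. The type marginal is fixed, so the sequence $\pi^i$ is tight. Pass to a subsequence that converges weakly to a profile $\pi$.

Suppose that $\pi$ gives mass $x>0$ to an action $(l,t)$, and let $\varepsilon>0$. For large $i$, the profile $\pi^i$ gives mass more than $x/2$ to the times within $\varepsilon$ of $t$ in queue $l$. Also $Y_i$ meets $[t+\varepsilon,t+2\varepsilon]$. Then (5) gives $\omega(x/4)\le3\bar n\varepsilon$, which fails for small $\varepsilon$. So each limiting $F_l$ is continuous. It follows that $F_l^i\to F_l$ and $Q_l^i\to Q_l$ uniformly.

By Skorokhod's representation theorem, we may assume that the type and action drawn from $\pi^i$ converge almost surely to those drawn from $\pi$. Every action of the limit game is a limit of available actions. The costs are continuous and the $Q_l^i$ converge uniformly, so the optimality inequalities pass to the limit. Hence $\pi$ is an NE, which proves (a).

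In case (d), every subsequence has a further subsequence along which the arrival profiles converge to those of an NE at prices $P$. By (b) the limit is always the same. ∎

## Appendix D. Proof of Theorem 2

**(a)** If $\alpha$ and $\beta$ are proportional, Theorem 1 applies. Otherwise choose two queues on which they are not proportional, and call them $0$ and $1$ in order of priority. Make all other queues, and balking, prohibitively costly.

There are two groups of customers, one for each vector. We may rescale the cost of each group, rescale time in each queue, and exchange the names of the groups. After doing so, group $i\in\{0,1\}$ has waiting rate $1$ in queue $i$ and rate $\kappa>1$ in queue $1-i$.

Fix $a\in(1,\sqrt\kappa)$ and put $\gamma=(\kappa-a^2)/2>0$. The types are pairs $(i,s)$, where each group has mass $1/2$ and $s$ is uniform on $[0,1/2]$. Write $\xi=1-r$ in queue $0$ and $\xi=1/2-r$ in queue $1$. The cost of type $(i,s)$ is
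$$t-(1+as)\xi\ \text{ in queue }i,\qquad\kappa\big(t-(1+s)\xi\big)+\gamma s^2\ \text{ in queue }1-i.$$
These costs satisfy (H3).

Consider two profiles. In the first, group $i$ joins queue $i$, and we set $\theta=a$. In the second, group $i$ joins queue $1-i$, and we set $\theta=1$. In both, type $(i,s)$ waits $s+\theta s^2/2$.

Each queue has mass $1/2$. So in either queue, waiting $\xi+\theta\xi^2/2$ yields the value $\xi\in[0,1/2]$, and longer waits bring no gain. The costs of type $(i,s)$ in queues $i$ and $1-i$ are therefore
$$\frac{\theta\xi^2}2-as\xi\ge-\frac{a^2s^2}{2\theta},\qquad\kappa\Big(\frac{\theta\xi^2}2-s\xi\Big)+\gamma s^2\ge\Big(\gamma-\frac{\kappa}{2\theta}\Big)s^2.$$
The prescribed action has $\xi=s$. It attains the first bound when $\theta=a$, and the second when $\theta=1$.

The second bound minus the first is $\gamma(1-1/\theta)s^2$. This is nonnegative for $\theta=a$ and zero for $\theta=1$. Hence both profiles are NE, and their arrival profiles differ.

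**(b)** Let $L=1$, $n\equiv1$ and $g_0(t)=t$, with no balking. Let $v$ be uniform on $[0,1]$ and $h_v(0,r)=r+(r-v)^+$. Fix $\theta\in[1,2]$, and let type $v$ wait $\theta(1-v)$. Rank $r$ then costs $r+(r-v)^++\theta(1-r)$, which is least at $r=v$. So every $\theta\in[1,2]$ gives an NE. ∎

## Appendix E. Proofs of Lemma 2 and Theorem 3

**Lemma 2.** Suppose first that the customers in queue $l$ wait $g^{-1}(w_l(v))$. The measure $\mu_l$ has no atoms. So a customer of type $v$ who waits $g^{-1}(w_l(z))$ has rank $S_{l+1}+\mu_l((A,z])$, and her cost is
$$m_vP_l+NS_{l+1}+N\int\Big(\mathbf 1_{x\le z}+\frac{n_v}{n_x}\mathbf 1_{x>z}\Big)d\mu_l(x).$$
The choice $z=v$ minimizes the integrand at every $x$, and gives the cost $c_l(v)$. Any waiting time not of this form has $g(t)\ge\sup w_l$, and costs at least the limit of the above expression as $z\downarrow A$.

Thus the stated times are optimal within each queue, and $c_l(v)$ is the least cost there. Given these times, the profile is an NE exactly when almost every customer minimizes $c_l(v)$.

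It remains to show that the NE uses these times. The customers in a nonempty queue $l$ play an NE of the one-queue game with population $\mu_l/F_l(0)$ and rank cost $NF_l(0)r$. The stated times also form an NE of that game. By Theorem 1(c), the two agree. ∎

**Theorem 3.** Put $d_l=c_{l-1}-c_l$. Differentiating (2) gives $c_l'(v)=m_v'P_l+n_v'w_l(v)$, so
$$d_l'(v)=(-m_v')\big[\Delta_l+\sigma(v)\big(w_{l-1}(v)-w_l(v)\big)\big].\tag{11}$$

For (a), note that $\sigma w_l\le Ny$ and $w_{l-1}\ge0$. So every $d_l$ is strictly increasing, and hence so is $c_i-c_j$ whenever $i<j$. A higher type therefore never has a lower optimal queue than a lower type. By Lemma 2 the NE is an interval profile.

For (b), formula (2) shows that (3) is the equation $d_l(v_l)=0$. If also $\Delta_l\ge\sup\sigma w_l$, then $d_l$ is nondecreasing by (11). For $v\in(v_l,v_{l+1}]$ we then have $d_j(v)\ge0$ for $j\le l$ and $d_j(v)\le0$ for $j>l$. So queue $l$ is optimal, and Lemma 2 applies.

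Conversely, let the interval profile be the NE. By continuity, $d_l\le0$ on $(v_{l-1},v_l]$ and $d_l\ge0$ on $[v_l,v_{l+1}]$. Hence $d_l(v_l)=0$ and $d_l'(v_l)\ge0$. Since $w_{l-1}(v_l)=0$, (11) gives $\Delta_l\ge\sigma(v_l)w_l(v_l)$.

Finally, $w_l$ attains its maximum at $v_l$, so the conditions coincide for constant $\sigma$. ∎

## Appendix F. Proof of Theorem 4

By (2), for all $l$ and $v$,
$$m_vP_l+NS_{l+1}\le c_l(v)\le m_vP_l+NS_l.\tag{12}$$
The first inequality is strict if queue $l$ is occupied. In particular, $c_0(v)\le N$.

**(a)** Put $f_l=u_{l+1}-u_l$ and $X=2N/m_B$. On the cube $[0,X]^{L-1}$ of price gaps, consider the map that replaces each $\Delta_l$ by the point of $[0,X]$ nearest to
$$\Delta_l+f_{l-1}-F_{l-1}(0).$$
The map is continuous by Theorem 1(d), so it has a fixed point by Brouwer's theorem. We work at this point.

If $\Delta_l=0$, then queue $l-1$ is empty, since otherwise (12) gives $c_{l-1}>c_l$. The map would then increase $\Delta_l$. So every $\Delta_l$ is positive, and therefore $F_{l-1}(0)\le f_{l-1}$, with equality if $\Delta_l<X$.

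It follows that the top queue has mass at least $f_{L-1}>0$. Its customers have cost at most $N$, so $P_{L-1}\le N/m_B<X$. Hence every $\Delta_l<X$, and the queue sizes are as required.

To prove (4), let $z_j$ be the largest point in the support of $\mu_j$. By continuity, queue $j$ is optimal for $z_j$. By (2), $c_j(z_j)=m_{z_j}P_j+NS_j$. Comparing this with (12) gives
$$m_{z_j}(P_i-P_j)\ge N(S_j-S_i)\qquad\text{for all }i,j.\tag{13}$$
Applying (13) to both orders of a pair shows that $m_{z_i}\le m_{z_j}$ when $j<i$.

Queues $0,\dots,l-1$ hold mass $u_l$, so $\mathcal G(z_j)\ge u_l$ for some $j\le l-1$. Therefore $m_{z_{l-1}}\le m_{z_j}\le m(u_l)$. Now (13), with $i=l$ and $j=l-1$, gives
$$\Delta_l\ge\frac{N(u_l-u_{l-1})}{m(u_l)}.$$
Since $R=\sum_{l\ge1}\Delta_lS_l$, this proves (4).

**(b)** Put $J=L-1$ and $u_l=(l-1+\zeta)/J$ for $1\le l\le J$, where $\zeta$ is uniform on $(0,1)$. Averaging (4) over $\zeta$ gives
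$$R_L\ge N\int_0^1\min\{1,Ju\}\,\frac{1-u}{m(u)}\,du.$$
The functions $\min\{1,Ju\}$ and $1/m(u)$ are both nondecreasing. Chebyshev's integral inequality for the density $2(1-u)$ therefore gives
$$R_L\ge R^c\int_0^12(1-u)\min\{1,Ju\}\,du=\Big(1-\frac1J+\frac1{3J^2}\Big)R^c.$$

**(c)** For small $\eta>0$, choose a population with $1\le m_v\le1+\eta$ and $n_v/n_x\ge1-\eta$ for all $v$ and $x$. Take any prices, and write $f_l=F_l(0)$. For a customer in queue $l$, (2) gives
$$P_l+NS_{l+1}+N(1-\eta)f_l\le c_l(v)\le N.$$
So $P_l\le N(1-S_l+\eta)$ for every occupied queue. Hence
$$\frac RN\le\sum_lf_l\sum_{j<l}f_j+\eta=\frac{1-\sum_lf_l^2}{2}+\eta\le\frac12\Big(1-\frac1L\Big)+\eta.$$
On the other hand, $R^c\ge N/(2(1+\eta))$. Thus $R_L/R^c\le(1+\eta)(1-1/L+2\eta)$ for every $L$, and it suffices to take $\eta$ small. ∎

## References

[1] R. Talak, D. Manjunath and A. Proutiere. Strategic arrivals to queues offering priority service. *Queueing Systems*, 2019. arXiv:1704.05986.

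[2] M. Haviv and L. Ravner. A survey of queueing systems with strategic timing of arrivals. *Queueing Systems*, 2021. arXiv:2006.12053.

[3] L. Ravner. Equilibrium arrival times to a queue with order penalties. arXiv:1308.6100.

[4] T. Akamatsu, K. Wada, T. Iryo and S. Hayashi. A new look at departure time choice equilibrium models with heterogeneous users. *Transportation Research Part B*, 148, 2021.

[5] H. Bar-Gera, S. D. Boyles and L. Ravner. Departure time choice with parametric heterogeneity: equilibrium and instability. arXiv:2604.13831, 2026.

[6] R. Hassin and M. Haviv. Equilibrium threshold strategies: the case of queues with priorities. *Operations Research*, 45(6), 1997.

[7] Y. Li, A. Skopalik and M. Uetz. Selfish routing games with priority lanes. arXiv:2602.06598, 2026.

[8] W. Olszewski and R. Siegel. Large contests. *Econometrica*, 84(2), 2016.

[9] T. Staudt, S. Hundrieser and A. Munk. On the uniqueness of Kantorovich potentials. arXiv:2201.08316.

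[10] G. Demange and D. Gale. The strategy structure of two-sided matching markets. *Econometrica*, 53(4), 1985.

[11] E. Bayraktar and Y. Zhang. A rank based mean field game in the strong formulation. arXiv:1603.06312.

[12] R. Wilson. Efficient and competitive rationing. *Econometrica*, 57(1), 1989.

[13] D. Schmeidler. Equilibrium points of nonatomic games. *Journal of Statistical Physics*, 7, 1973.
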